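# Fixed-Depth Symplectic Fourier Neural Operators Track Decaying Equivariant Dynamics for All Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Symplectic neural operators are designed for conservative systems, and their exact structure is expected to exclude dissipation. We prove that on the continuum it does not. We study the Symplectic Fourier Neural Operator (SympFNO) on the $d$-dimensional torus, with no auxiliary channels. Consider any continuous evolution that commutes with translations and with $x\mapsto -x$, and that decays uniformly to zero on a compact set of nonconstant $H^s$ states, $s>d/2+1$. For every $\varepsilon>0$, a single SympFNO with 151 pointwise layers has rollouts that stay within $\varepsilon$ of this evolution, in the maximum norm, for all time. This covers the heat equation with mean-zero data and the unforced two-dimensional Navier–Stokes equations in vorticity form.

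We also determine the depth needed for one step. For a continuous operator with the same symmetries on a compact subset of $H^s$, $s>d/2$, it exceeds the depth needed on the constant states alone by at most 40, at every accuracy. In both results the number of Fourier modes, the polynomial degrees and the weights depend on the target and the accuracy, and we do not bound them.

## 1 Introduction

Evolution equations are commonly divided into conservative and dissipative ones. The flow of a Hamiltonian equation preserves a symplectic form. Diffusive and viscous flows contract phase space and forget their initial data.

Structure-preserving neural operators build this division into the model. The SympFNO of Doan et al. (2026) alternates symplectic Fourier multipliers with pointwise area-preserving maps. It acts on the physical fields without lifting them to more channels, so every step of a rollout is exactly symplectic.

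That work leaves two questions open. The first is what the absence of lifting costs. Its authors suggest compensating with more layers, but how many are needed is unknown. The second is what symplecticity implies for long rollouts. They name heat diffusion and Navier–Stokes dynamics as systems that the architecture may fail to learn, and propose adding a corrective component. In finite dimensions, Poincaré recurrence supports this concern.

### 1.1 Our Contributions

We answer both questions, at the level of approximation, for SympFNO acting on functions.

**(i) Dissipation for all time (Theorem 5).** Let $F_1,F_2,\dots$ be continuous operators that share the symmetries of the architecture and tend uniformly to zero on a compact set $\mathcal K$ of nonconstant $H^s$ states, $s>d/2+1$. For each $\varepsilon>0$, one network $\mathcal G$ with 151 pointwise layers satisfies
$$\sup_{t\ge1}\ \sup_{z\in\mathcal K}\ \|\mathcal G^t(z)-F_t(z)\|_\infty<\varepsilon .$$
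The error is measured on the whole state, with no projection and no discarded variables. Since $F_t$ may be set to zero after any given time, the result also covers finite rollouts of any continuous dynamics with these symmetries.

**(ii) A depth law (Theorem 4).** For a continuous operator with these symmetries on a compact set of states, the required depth is determined, up to 40 layers, by the planar map that it induces on constant states. For example, 41 pointwise layers approximate the cubic Schrödinger flow to any accuracy, at any time up to which the solutions exist.

**(iii) Limits (Theorem 6).** The symmetry assumption is necessary. The depth law also holds with error in $H^\sigma$ for $\sigma<1/2$, and fails for $\sigma=1/2$. On a fixed grid, (i) fails for sets of positive volume.

### 1.2 Related Works

*Symplectic networks* approximate finite-dimensional Hamiltonian maps as their depth grows (Turaev, 2003; Jin et al., 2020; Berger and Turaev, 2022). In function spaces, Makara et al. (2026) prove conditional energy bounds for symplectic neural operators, and Zhang et al. (2026) establish approximation results through Fourier–Galerkin truncation. These works concern Hamiltonian targets. Our targets need not be symplectic or invertible, and our depth is fixed.

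*Neural operators* are universal when the state is lifted to sufficiently many channels (Kovachki et al., 2021; Lanthaler et al., 2023). SympFNO has no such channels. We replace them by high harmonics generated from the input itself.

*Hamiltonian models of dissipation* usually transfer energy to a heat bath (Ford et al., 1965) or obtain decay of averaged quantities by phase mixing (Mouhot and Villani, 2011). Symplectic embeddings are flexible in high codimension (Gromov, 1986), and Abbondandolo (2026) has shown that non-squeezing fails in Hilbert space. We know of no earlier result in which the iterates of one symplectic neural operator follow a dissipative flow uniformly in space and time.

*Our proofs* adapt several known devices. These are computing and then uncomputing (Bennett, 1973), selecting monomials by quadratic weights (Strassen, 1987), the spirals of Nash (1954), three ill-conditioned coupling layers (Koehler et al., 2021), and conjugation of a simple map (Anosov and Katok, 1970).

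## 2 Preliminaries

A state is a pair $z=(q,p)$ of real functions on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge 1$, also written $u=q+ip$. Integrals use the normalized measure, and $q_k$ denotes a Fourier coefficient. A *mode set* is a finite set $S=-S\subset\mathbb Z^d$. We write $E_S$ for the real trigonometric polynomials with frequencies in $S$, and $\Pi_S$ for the projection onto them. Gradients and adjoints refer to $L^2$.

Fix $s>d/2$ and $0\le\sigma<1/2$. Let $X$ be the space of continuous states with finite norm
$$\|z\|=\|z\|_\infty+\|z\|_{H^\sigma}.$$
Multiplication of functions is continuous in this norm and in $H^s$.

The words *invariant* and *equivariant* refer to the compact group generated by the translations and $x\mapsto-x$. An *input set* is an invariant compact subset of $H^s$. On an input set,
$$|z_k|=O(|k|^{-s})=o(|k|^{-1/2})\quad\text{uniformly.}\tag{1}$$

**Definition 1 (SympFNO).** A *multiplier* is a map $z_k\mapsto M_kz_k$, where $M_k=M_{-k}\in SL_2(\mathbb R)$ and $M_k=I$ outside a mode set. A *pointwise layer* is one of
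$$(q,p)\mapsto(q,p+g(q)),\qquad (q,p)\mapsto(q+g(p),p),\qquad u\mapsto e^{ig(|u|^2)}u,$$
where $g$ is a real polynomial with $g(0)=0$. A *network of depth $L$* is a composition of multipliers and at most $L$ pointwise layers.

The pointwise layers are the Nonlinear Shears and Physical Rotations of Doan et al. (2026). By their Theorem 6, every multiplier is a product of two Fourier Shear layers. A network is symplectic, equivariant, and Lipschitz on bounded subsets of $X$ and $H^s$. Its inverse is a network of the same depth.

## 3 Methodology

We build networks from three intermediate maps. Each reads and changes only finitely many Fourier modes, so each sends input sets to input sets.

### 3.1 Gradient Shear

**Definition 2 (Gradient shear).** Let $V$ be a smooth invariant function on some $E_S$ that vanishes near the constant functions. The map
$$(q,p)\mapsto(q,\ p+\nabla V(\Pi_Sq)),$$
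and every conjugate of it by a multiplier, is a *gradient shear*.

Conjugating by the *exchange* $(q_k,p_k)\mapsto(p_k,-q_k)$ on a mode set lets the potential read $p$ on some modes and $q$ on the others.

### 3.2 Free Shear

**Definition 3 (Free shear).** Let $f:E_S\to E_S$ be smooth and equivariant, and let it vanish near the constants. The maps $(q,p)\mapsto(q,p+f(\Pi_Sq))$ and $(q,p)\mapsto(q+f(\Pi_Sp),p)$ are *free shears*. A free shear is *idle* at a state if the argument of $f$ lies outside the support of $f$.

A free shear is not symplectic unless $f$ is a gradient.

### 3.3 Marker

Equivariance forbids writing a fixed signal into the state. We use instead a signal whose phase comes from the state.

**Definition 4 (Carrier and marker).** Let $\Gamma\not\ni0$ be a mode set. Let $C\subset O\subset E_\Gamma\setminus\{0\}$ be invariant, with $C$ compact and $O$ open. Choose smooth invariant real functions $\beta_k=\beta_{-k}$, compactly supported in $O\cap\{y_k\ne0\}$, with $\sum_{k\in\Gamma}\beta_k^2=1$ on $C$. For integers $n>\max_\Gamma|k|$, the *carrier* is
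$$c_n(y)=\sum_{k\in\Gamma}\beta_k(y)\,(y_k/|y_k|)^n\,e^{ink\cdot x}\in E_{n\Gamma}.$$
The *marker* of amplitude $\eta$ is
$$\mathcal W(q,p)=\big(q+\eta\,c_n(y),\ p-\eta\,Dc_n(y)^*\Pi_{n\Gamma}p\big),\qquad y=\Pi_\Gamma q.\tag{2}$$

The carrier is equivariant, has unit $L^2$ norm on $C$, and satisfies $Dc_n=O(n)$. The marker is the gradient shear with Hamiltonian $\eta\langle p,c_n(y)\rangle$. It fixes every state with $y\notin O$, and its inverse has amplitude $-\eta$.

**Remark 1 (Small markers).** Take $\eta=n^{-\gamma}$ with $1/2<\gamma<s$, and let $n\to\infty$. By (1), $\Pi_{n\Gamma}z=o(\eta)$ on an input set, so the mark dominates the previous content of its modes. Since $n\eta^2\to0$, we also have $\|\mathcal W^{\pm1}z-z\|\to0$ uniformly over states with $\|\Pi_{n\Gamma}p\|_2=O(\eta)$.

## 4 Theoretical Framework

### 4.1 Realizability

Call an invertible map $\Psi$ *$L$-realizable* if there are networks $\mathcal G_j$ of depth $L$ with $\mathcal G_j^{\pm1}\to\Psi^{\pm1}$ uniformly on bounded sets, both in $X$ and in $H^s$. This property passes to limits in the same sense. For maps that are Lipschitz on bounded sets together with their inverses, depths add under composition.

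The first theorem shows that a potential of any complexity costs five layers.

**Theorem 1 (Gradient shears).** *Every gradient shear is 5-realizable.* See Appendix B.1.

The second removes the gradient condition by sending the symplectic defect to high modes of small amplitude.

**Theorem 2 (Free shears).** *On any input set, a free shear can be approximated uniformly in $X$ by products of two gradient shears that fix every state at which the free shear is idle.* See Appendix B.2.

The third approximates a general operator, with a few modes serving as a switch.

**Theorem 3 (Switched approximation).** *Let $\mathcal K$ be an input set, $\Gamma\not\ni0$ a mode set, and $O\subset E_\Gamma\setminus\{0\}$ open and invariant. Put $y(z)=\Pi_\Gamma q$. Let $F:\mathcal K\to X$ be continuous and equivariant, with $y(Fz)=y(z)$, and with $Fz=z$ whenever $y(z)\notin O$. For all $\varepsilon,\rho>0$ there is a product $\mathcal D$ of six gradient shears such that*

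*(a) $\|\mathcal Dz-Fz\|<\varepsilon$ on $\mathcal K$;*

*(b) $\mathcal Dz=z$ for every $z\in X$ with $\|z\|_\infty\le\rho$ and $y(z)\notin O$.*

See Appendix B.3.

### 4.2 Expressiveness

Let $\mathcal E_L(F,\mathcal K)$ be the infimum of $\sup_{z\in\mathcal K}\|\mathcal Gz-Fz\|$ over networks of depth $L$. Set it to zero if $\mathcal K$ is empty.

**Theorem 4 (Depth law).** *Let $\mathcal K$ be an input set, $\mathcal K_0$ the set of constant states in it, and $F:\mathcal K\to X$ continuous and equivariant. For every $L\ge0$,*
$$\mathcal E_{L+40}(F,\mathcal K)\ \le\ \mathcal E_L(F,\mathcal K_0)\ \le\ \mathcal E_L(F,\mathcal K).$$
*In particular, if $\mathcal K_0$ is empty or $F$ fixes it pointwise, networks of depth 40 approximate $F$ arbitrarily well.* See Appendix B.4.

Theorem 4 does not control rollouts, because the network's output can leave $\mathcal K$. Our main result does, over an infinite horizon.

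**Theorem 5 (Decaying dynamics for all time).** *Let $s>d/2+1$, and let $\mathcal K$ be an input set containing no constant state. Let $F_t:\mathcal K\to C(\mathbb T^d;\mathbb R^2)$, $t=1,2,\dots$, be continuous and equivariant, with $\sup_{\mathcal K}\|F_tz\|_\infty\to0$. For every $\varepsilon>0$ there is a network $\mathcal G$ of depth 151 such that*
$$\sup_{t\ge1}\ \sup_{z\in\mathcal K}\ \|\mathcal G^tz-F_tz\|_\infty<\varepsilon .$$
See Appendix B.5.

The network is exactly conjugate to one Physical Rotation. The conjugacy compresses the input into a field of small amplitude. At first the rotation acts as a clock, from which the conjugacy reads $t$ and produces $F_tz$. Later it mixes the clock signal into fine scales, which switches the decoding off permanently.

**Theorem 6 (Limits).**

*(a) Every pointwise limit of networks on an input set is equivariant.*

*(b) Every such limit in $H^{1/2}$ conserves the momentum $\int p\nabla q$. Hence Theorem 4 is false for $\sigma=1/2$.*

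*(c) Let $\mathcal G$ be a symplectic diffeomorphism of $\mathbb R^{2N}$, and let $\mathcal K$ be a compact set of positive volume whose forward orbit is bounded. Then $\limsup_t|\mathcal G^tz|\ge\min_{\mathcal K}|\cdot|$ for almost every $z\in\mathcal K$.*

See Appendix B.6.

## 5 Benchmark Problems

Table 1 applies Theorem 4 to time-$t$ solution maps. It holds for every $t$ and every input set on which the solution map is defined and continuous into $X$. For Navier–Stokes, $q$ is a mean-zero vorticity and $p=0$. Equivariance holds because $x\mapsto-x$ is a rotation in two dimensions.

**Table 1: Depth that suffices for one step.**

| Problem | Action on constant states | Depth |
|---|---|---|
| Cubic Schrödinger | one Physical Rotation | 41 |
| Sine-Gordon | pendulum flow | 40 plus the depth needed for the pendulum |
| Heat | identity | 40 |
| 2D Navier–Stokes | fixes $0$ | 40 |

The unforced Navier–Stokes equations on $\mathbb T^2$, with positive viscosity, are globally well posed. Their solutions decay uniformly on bounded sets of data, by the enstrophy inequality and parabolic smoothing (Constantin and Foias, 1988). Applying Theorem 5 to the symmetry orbit of the data gives the following.

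**Corollary 1 (Navier–Stokes rollouts).** *Let $\mathcal C\subset H^s(\mathbb T^2)$, $s>2$, be a compact set of nonzero mean-zero vorticities. For all $\Delta t,\varepsilon>0$ there is a network $\mathcal G$ of depth 151 such that the unforced viscous solutions satisfy*
$$\|\mathcal G^t(\omega_0,0)-(\omega(t\Delta t),0)\|_\infty<\varepsilon\qquad\text{for all }\omega_0\in\mathcal C,\ t=0,1,2,\dots$$

## 6 Discussion

On the continuum, exact symplecticity does not by itself make a surrogate conservative. A SympFNO can permanently lose all but an arbitrarily small fraction of the mass $\int|u|^2$ on a compact set of smooth nonconstant inputs. A guarantee of long-time conservation must therefore use further information, such as bounds on the resolution or on the derivatives of the learned map.

Our results concern representation. The constructions use very high frequencies, high degrees and badly conditioned multipliers, and we do not claim that training finds them. The constants 40 and 151 are not optimized. We leave open the trade-off between depth and conditioning, and infinite-horizon tracking of systems whose attractor is not the zero state.

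## A Additional Theory

**Lemma 1 (Reduction to finitely many modes).** *Let $\mathcal K$ be an input set, $\phi:\mathcal K\to X$ continuous and equivariant, and $\varepsilon>0$. For every sufficiently large centered ball $S\subset\mathbb Z^d$ there is a smooth equivariant $f:E_S^2\to E_S^2$ with $\|f(\Pi_Sz)-\phi(z)\|<\varepsilon$ on $\mathcal K$.*

*Proof.* Fejér means are equivariant and converge uniformly on $\phi(\mathcal K)$. We may thus assume that $\phi$ takes values in some $E_{S_0}^2$. Extend it continuously to $H^s$ by Tietze's theorem. By compactness, $\phi\circ\Pi_S\to\phi$ uniformly on $\mathcal K$. Restrict to $E_S^2$, mollify, and average over the symmetry group. The group acts by isometries, so averaging does not increase the error. ∎

**Lemma 2 (Making $q$ nonconstant).** *Let $\mathcal K'\subset\mathcal K$ be input sets, with no constant state in $\mathcal K'$. There are gradient shears $\mathcal B$, arbitrarily close to the identity on $\mathcal K$ in $X$, such that every state in $\mathcal B\mathcal K'$ has nonconstant $q$.*

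*Proof.* By compactness there are $\Gamma\not\ni0$ and $\delta>0$ with $\max(\|\Pi_\Gamma q\|_2,\|\Pi_\Gamma p\|_2)\ge\delta$ on $\mathcal K'$. Take a small marker for $C=\{\delta\le\|y\|_2\le\max_{\mathcal K}\|z\|_2\}$. Conjugate it by the exchange on $\Gamma$, so that it reads $\Pi_\Gamma p$. By Remark 1 it tends to the identity on $\mathcal K$. If $\|\Pi_\Gamma p\|_2\ge\delta$, the new $\Pi_{n\Gamma}q$ has norm $\eta(1+o(1))$. Otherwise $\Pi_\Gamma q$ remains nonzero. ∎

**Lemma 3 (Stable phase mixing).** *Let $\mathcal Y$ be a compact set of nonconstant elements of some $E_S$, and let $\varepsilon>0$. There are $\kappa,\lambda_0>0$ such that*
$$\Big|\int U^je^{i\lambda|U|^2}\Big|\le\varepsilon\qquad(j=1,2,\ \ \lambda\ge\lambda_0)$$
*for every complex $U\in C^1([0,2\pi]^d)$ within $C^1$ distance $\kappa$ of $\mathcal Y$.*

*Proof.* Otherwise the bound fails along a sequence with $U_m\to v\in\mathcal Y$ in $C^1$ and $\lambda_m\to\infty$. Put $h_m=e^{i\lambda_m|U_m|^2}$, and pass to a weak $L^2$ limit $h$. The identity $h_m\nabla|U_m|^2=\nabla h_m/(i\lambda_m)$ gives $h\nabla(v^2)=0$ in distributions. Since $v^2$ is analytic and nonconstant, its gradient is nonzero almost everywhere. Hence $h=0$ and the integrals tend to zero, a contradiction. ∎

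## B Full Proofs

### B.1 Proof of Theorem 1

A *filter* is a scalar Fourier multiplier with a real, even, finitely supported symbol. A *chain of length $m$* is a potential
$$V(q)=\int W\big(B_m\,g_m(\cdots B_1\,g_1(B_0q))\big),$$
where the $B_j$ are filters and $g_j,W$ are polynomials with $g_j(0)=W'(0)=0$. We show that chains are realizable and that chains of length two are dense.

**Step 1. The shear of a chain of length $m$ is $(2m+1)$-realizable.** Write $B=B_0$, and obtain $B_\delta$ by replacing every zero of its symbol by $\delta>0$. Then $B_\delta\to B$ in operator norm as $\delta\to0$, and $(q,p)\mapsto(\delta^{-1}B_\delta q,\delta B_\delta^{-1}p)$ is a multiplier. Use it to conjugate the pointwise shear with polynomial $y\mapsto\delta g(\delta y)$. The result is the depth-one network
$$T_g(q,p)=\big(q,\ p+B_\delta\,g(B_\delta q)\big).$$
Taking $g=W'$ and $\delta\to0$ proves the case $m=0$.

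For $m\ge1$, write $V(q)=U(g(Bq))$ with $U$ a chain of length $m-1$. For $\lambda>0$ put
$$\Sigma(q,p)=\big(q-\lambda^{-1}B_\delta^{-1}\nabla U(\lambda^{-1}B_\delta^{-1}p),\ p\big).$$
After an exchange on its finitely many modes, this is the shear of a chain of length $m-1$. It is therefore $(2m-1)$-realizable. Taylor's formula gives, on bounded sets and for fixed $\delta$,
$$T_{\lambda g}^{-1}\,\Sigma\,T_{\lambda g}(q,p)=\Big(q,\ p+B_\delta\big[g'(B_\delta q)\,\nabla U(g(B_\delta q))\big]\Big)+O(\lambda^{-1}).$$
Let $\lambda\to\infty$ and then $\delta\to0$. The limit is $(q,p+\nabla V(q))$. Replacing $U$ by $-U$ gives convergence of the inverses.

**Step 2. Reduction of the potential.** Let $V$ be as in Definition 2. We may assume $0\in S$, and we put $K=\max_S|l|$. It suffices to approximate $V$ in $C^1$, on a given ball of $E_S$, by chains of length two.

Choose a smooth $\beta\ge0$, vanishing near $0$, such that $\sum_{k\in S\setminus0}\beta(|q_k|)>0$ on the support of $V$ within a larger ball. Divide $V$ by this sum, and approximate the quotient in $C^1$ by a polynomial. Average the polynomial over the symmetry group. Translations retain the monomials of total frequency zero, and the reflection retains their real parts. We may therefore assume that $V$ is a finite sum
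$$V=\sum_ja_j\,\beta(|q_{k_j}|)\,\operatorname{Re}\mu_j,\tag{3}$$
where $a_j\in\mathbb R$, $k_j\ne0$, and each $\mu_j$ is a monomial $q_{l_1}\cdots q_{l_m}$ with $l_1+\dots+l_m=0$.

**Step 3. The sum as one moment.** Fix an odd $n\ge3$ with $n\ge\deg\mu_j+2$ for all $j$, and put $R=n+1$. Treat the indices $j$ in turn. Choose an integer $Q_j>4nK(N^*+1)$, where $N^*$ is the largest exponent used for earlier indices, or $0$ initially. The exponents for index $j$ are
$$N_\nu=Q_jR^{\nu-1}\quad(1\le\nu\le n-2),\qquad N_{n-1}(b)=Q_j(R^{n-2}+bR^{n-1}),$$
$$N_n(b)=N_1+\dots+N_{n-2}+N_{n-1}(b),\qquad 0\le b\le b_j.$$
Write $N_n(b)=A+bD$. The function $r\mapsto\beta(r^{1/(2D)})\,r^{-A/D}$ is smooth on $[0,\infty)$. By the Weierstrass theorem, we can choose $b_j$ and real $c_{j,b}$ so that
$$2\,n!\sum_bc_{j,b}|q_{k_j}|^{2N_n(b)}\quad\text{approximates}\quad a_j\beta(|q_{k_j}|)\tag{4}$$
in $C^1$ on the ball, as closely as desired.

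Put $\xi_j=q_{k_j}e^{ik_j\cdot x}$. For $\mu_j=q_{l_1}\cdots q_{l_m}$, define waves of $n$ types:

- type $\nu\le m$ is $\xi_j^{N_\nu}q_{l_\nu}e^{il_\nu\cdot x}$;
- type $\nu$, for $m<\nu\le n-2$, is $\xi_j^{N_\nu}$;
- type $n-1$ consists of the waves $c_{j,b}\,\xi_j^{N_{n-1}(b)}$;
- type $n$ consists of the waves $\bar\xi_j^{\,N_n(b)}$.

Let $Y$ be the sum of all these waves and their conjugates, over all $j$. We claim that
$$\int Y^n=2\,n!\sum_j\sum_bc_{j,b}\,|q_{k_j}|^{2N_n(b)}\operatorname{Re}\mu_j.\tag{5}$$

Consider $n$ terms of $Y$ whose frequencies sum to zero. For each $j$, the signed sum of the exponents of $\xi_j$ is a multiple of $Q_j$. All these sums vanish. Otherwise the last nonzero one contributes a frequency of length at least $Q_j$, which exceeds the bound $nK(N^*+1)$ for everything else.

Since $n$ is odd, some index $j$ supplies an odd number of the terms. For this index let $m_\nu$ be the number of waves of type $\nu$ minus the number of their conjugates. Then
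$$\sum_{\nu<n}(m_\nu-m_n)R^{\nu-1}\equiv0\pmod{R^{n-1}},\qquad|m_\nu-m_n|\le n<R.$$
Hence all the $m_\nu$ are equal. Their sum is odd, so they are nonzero. The $n$ terms therefore consist of one wave of each type with index $j$, either all conjugated or none. The two values of $b$ must then agree. Counting orderings gives (5). By (3)–(5), $\int Y^n$ approximates $V$ in $C^1$.

**Step 4. Producing $Y$.** Let $I_j$ consist of the exponents $N_\nu$ with $\nu\le\deg\mu_j$, together with $N-1$ for every other exponent $N$ of index $j$. Put
$$P=\sum_j\sum_{N\in I_j}(\xi_j^N+\bar\xi_j^{\,N}).$$
Each wave is a real multiple of one term of the product $qP$. By the choice of $Q_j$, the terms of $qP$ have distinct frequencies, all longer than $2K$. So there is a filter $B$ with $B(qP)=Y$ and $B(q^2)=0$. Consequently
$$(2\delta)^{-1}B\big[(q+\delta P)^2\big]\to Y\qquad(\delta\to0).$$

It remains to obtain $q+\delta P$ from one polynomial. For $0<\theta<1$, let $B_0$ have symbol $\theta^{|l|^2}$ on $S$ and zero elsewhere. Set
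$$g(y)=y+\sum_j\sum_{N\in I_j}\theta^{\,w_j+N|k_j|^2}y^N,$$
where $w_1>K^2$ and $w_{j+1}>w_j+2K^2\max I_j$.

Consider the coefficient of $g(B_0q)$ at frequency $Nk_j$, with $N\in I_j$. The linear term and the earlier indices cannot reach this frequency. A monomial $q_{l_1}\cdots q_{l_{N'}}$ with $N'\in I_j$ and $\sum l_\nu=Nk_j$ carries $\theta$ to the power
$$w_j+\sum_\nu\big(|l_\nu|^2+|k_j|^2\big)=w_j+2N|k_j|^2+\sum_\nu|l_\nu-k_j|^2.$$
The unique minimizer is $q_{k_j}^N$. Later indices carry strictly larger powers.

Give $B_1$ the symbol $\theta^{-|l|^2}$ on $S$, the value $\delta\,\theta^{-w_j-2N|k_j|^2}$ at $\pm Nk_j$, and zero elsewhere. Then $B_1g(B_0q)\to q+\delta P$ as $\theta\to0$.

Both limits hold coefficientwise for polynomials of bounded degree in $q$. Thus $\int Y^n$ is a $C^1$ limit on the ball of chains of length two, and Step 1 completes the proof. ∎

### B.2 Proof of Theorem 2

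After an exchange, it suffices to treat $(q,p+f(\Pi_Sq))$. Multiplying by an invariant cutoff, we may assume that $f$ has compact support.

**Step 1. Decomposition.** On $E_S$ consider the one-form
$$\langle f,dq\rangle=\sum_{l\in S}\operatorname{Re}(\bar f_l\,dq_l).$$
We approximate it uniformly by a finite sum of forms
$$a\,(d\phi-\psi\,d\arg\zeta).\tag{6}$$
Each is defined on an invariant open subset $\Omega$ of $\{f\ne0\}$, and its smooth ingredients have these properties:

- $a$ and $\phi$ are real and invariant, and $a$ has compact support in $\Omega$;
- $\psi$ is real, translation invariant, and odd under the reflection;
- $|\zeta|=1$, and $\zeta$ transforms like the coefficient $q_c$ for some $c\ne0$.

For $l\ne0$, take $\Omega=\{f_l\ne0\}$, $\zeta=f_l/|f_l|$, and $\phi+i\psi=\bar\zeta q_l$. Differentiating $\phi$ gives
$$\operatorname{Re}(\bar f_l\,dq_l)=|f_l|\,(d\phi-\psi\,d\arg\zeta).$$
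Obtain $a$ by cutting off $|f_l|$ where it is small.

For $l=0$, cut off $f_0$ where it is small. Split the result by an invariant partition of unity subordinate to the sets $\{f_0\ne0,\ q_k\ne0\}$, $k\ne0$. These cover $\{f_0\ne0\}$ because $f$ vanishes on constants. On each of them use $\zeta=q_k/|q_k|$, $\phi=q_0$ and $\psi=0$.

**Step 2. Spirals.** For each form (6), choose an invariant $\chi\in C_c^\infty(\Omega)$ equal to $1$ near the support of $a$. Choose three exponents $N_\nu$ that are fixed positive multiples of a large integer $M$. Do this so that all frequencies $\pm N_\nu c$, over all forms, are distinct. They make up a mode set $A$ of fixed cardinality, disjoint from $S$, whose elements have length comparable to $M$. Define
$$\begin{aligned}
b_1&=M^{-1/2}a\cos(M\phi)\,\zeta^{N_1},&h_1&=M^{-1/2}\chi\sin(M\phi)\,\zeta^{N_1},\\
b_2&=M^{-1/2}a\sin(M\phi)\,\zeta^{N_2},&h_2&=-M^{-1/2}\chi\cos(M\phi)\,\zeta^{N_2},\\
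b_3&=-iN_3^{-1/2}a\psi\,\zeta^{N_3},&h_3&=N_3^{-1/2}\chi\,\zeta^{N_3}.
\end{aligned}$$
The forms $\operatorname{Re}(\bar b_\nu\,dh_\nu)$ equal $a\cos^2(M\phi)\,d\phi$, $a\sin^2(M\phi)\,d\phi$ and $-a\psi\,d\arg\zeta$. Their sum is (6).

Let $b=\sqrt2\sum\operatorname{Re}(b_\nu e^{iN_\nu c\cdot x})$, summed over $\nu$ and all forms, and define $h$ likewise. Then $b,h:E_S\to E_A$ are smooth, equivariant, and supported in $\{f\ne0\}$. The field $Dh^*b$ is independent of $M$ and is as close to $f$ as we chose in Step 1. Moreover $\|b\|+\|h\|=O(M^{\sigma-1/2})$, and $Db,Dh=O(M^{1/2})$ as maps into $L^2$.

**Step 3. Two gradient shears.** Evaluate $b$ and $h$ at $\Pi_Sq$, and apply in turn
$$(q,p)\mapsto(q+b,\ p-Db^*\Pi_Ap),\qquad(q,p)\mapsto(q,\ p+h+Dh^*\Pi_Aq).$$
These are the gradient shears with Hamiltonians $\langle p,b\rangle$ and $-\langle q,h\rangle$. Their product is
$$\big(q+b,\ \ p+Dh^*b+h+Dh^*\Pi_Aq-Db^*\Pi_Ap\big).$$
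As $M\to\infty$, the fields $b$ and $h$ tend to zero in $X$. By (1), so do the last two terms on the input set. Both shears fix every state at which the free shear is idle. ∎

### B.3 Proof of Theorem 3

**Step 1. Reduction.** Apply Lemma 1 to $F-\mathrm{id}$ with tolerance $\varepsilon'$ and with $S\supset\Gamma$. Its proof preserves the vanishing of the $\Pi_\Gamma q$ component. Multiply the result by an invariant cutoff in $y$ that has compact support in $O$ and equals $1$ wherever $\|Fz-z\|\ge\varepsilon'$. This changes the map by at most $2\varepsilon'$. We may thus assume
$$Fz=z+(f_1,f_2)(\Pi_Sz),$$
where $\Pi_\Gamma f_1=0$, and $f_1=f_2=0$ unless $y$ lies in a compact invariant set $C\subset O$.

**Step 2. Storage.** Fix an integer $J>\max_\Gamma|k|$. For $c\in E_{n\Gamma}$ and $j\in\{J,J^2\}$, put
$$c^{[j]}=\sum_{k\in n\Gamma}(c_k)^j\,e^{ijk\cdot x},\qquad \operatorname{read}_j(c,r)=\frac{\Pi_S(c^{[j]}r)}{\|c^{[j]}\|_2^2}\quad(c\neq0).$$
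The second expression depends only on the modes of $r$ in $A_j=jn\Gamma+S$. For $n>2\max_S|l|$, the sets $S$, $n\Gamma$, $A_J$ and $A_{J^2}$ are disjoint, and
$$\operatorname{read}_j(c,\,c^{[j]}v)=v\qquad(v\in E_S).\tag{7}$$
Indeed, every nonzero frequency of $(c^{[j]})^2$ has length at least $n$.

Let $\chi(c)$ be a smooth function of $\|c\|_2$, equal to $0$ below $1/2$ and to $1$ above $3/4$. Where $\chi\ne0$, the denominators above are bounded below independently of $n$.

**Step 3. Three free shears.** Let $c=c_n(y)$ be a carrier for $C\subset O$, and put $\kappa=n^{-1/2}$. Apply the following maps in order.

1. Add $4\rho\,c+\kappa\,c^{[J]}\Pi_Sq$ to $p$.
2. From the current $p$, compute $\tilde c=\Pi_{n\Gamma}p/(4\rho)$ and $\tilde q=\kappa^{-1}\operatorname{read}_J(\tilde c,p)$. Add $\chi(\tilde c)\big(f_1+\kappa\,\tilde c^{[J^2]}f_2\big)$ to $q$, with $f_1,f_2$ evaluated at $(\tilde q,\Pi_Sp)$.
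3. Add $\kappa^{-1}\chi(c)\operatorname{read}_{J^2}(c,q)-4\rho\,c$ to $p$.

Each is a free shear. None changes $y$, so the two terms $\pm4\rho c$ cancel exactly.

Let $n\to\infty$. By (1), states of $\mathcal K$ initially have size $o(\kappa)$ on $n\Gamma\cup A_J\cup A_{J^2}$. Hence $\tilde c=c+o(1)$ coefficientwise. By (7), $\tilde q=\Pi_Sq+o(1)$ wherever $\chi(\tilde c)\ne0$. Both cutoffs equal $1$ when $y\in C$, and $(f_1,f_2)(\Pi_Sz)=0$ otherwise. Using (7) again, the modes in $S$ change by $(f_1,f_2)(\Pi_Sz)+o(1)$ in all cases.

The other changes have size $O(\kappa)$ on boundedly many modes of length $O(n)$. They tend to zero in $X$. Thus the composition tends to $F$ uniformly on $\mathcal K$.

If $y(z)\notin O$ and $\|z\|_\infty\le\rho$, all three shears are idle at $z$. For the second, this holds because $\|\tilde c\|_2\le1/4$.

**Step 4. Replacement.** Fix $n$ large. Use Theorem 2 to replace the third free shear by two gradient shears, accurately on the image of $\mathcal K$ under the first two. The replacement is continuous on $X$. We can therefore replace the second free shear, and then the first, accurately enough to obtain (a). Property (b) follows from idleness. ∎

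### B.4 Proof of Theorem 4

The second inequality is immediate.

**Step 1. The case where $F$ fixes $\mathcal K_0$ pointwise.** For $\varepsilon'>0$, the set where $\|Fz-z\|\ge\varepsilon'$ is compact and contains no constants. By Lemma 1 and an invariant cutoff, we may replace $F$ by $F_S=\mathrm{id}+f\circ\Pi_S$, where $f$ vanishes within some distance $\delta>0$ of the constants. Let $\mathcal K'$ consist of the $z\in\mathcal K$ for which $\Pi_Sz$ is at distance at least $\delta/2$ from the constants.

Apply Lemma 2. By compactness, some $\Gamma\not\ni0$ satisfies $\Pi_\Gamma q\ne0$ throughout $\mathcal B\mathcal K'$. Apply a small marker $\mathcal W$ for this compact set of values, with $n\Gamma\cap S=\emptyset$. Then $\mathcal W\mathcal B$ is as close to the identity on $\mathcal K$ as we wish, and $\Pi_{n\Gamma}q\ne0$ on $\mathcal W\mathcal B\mathcal K'$.

On $\mathcal W\mathcal B\mathcal K$, the map $F_S$ preserves $\Pi_{n\Gamma}q$ and fixes the states where it vanishes. Theorem 3, with $O=E_{n\Gamma}\setminus\{0\}$, approximates it there by some $\mathcal D$. The product $\mathcal D\mathcal W\mathcal B$ of eight gradient shears approximates $F$ on $\mathcal K$. It is 40-realizable by Theorem 1.

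**Step 2. The general case.** Let $\mathcal P$ be a network of depth $L$ with error $e$ on $\mathcal K_0\subset\mathbb R^2$. By equivariance, $\mathcal P-F$ takes constant values on $\mathcal K_0$. Extend it to a continuous map $\theta$ from $\mathbb R^2$ into the constant states of norm at most $e$. Put $F'z=Fz+\theta(z_0)$, where $z_0$ is the mean of $z$.

Then $\mathcal P^{-1}F'$ is continuous, equivariant, and fixes $\mathcal K_0$ pointwise. Approximate it by Step 1 and compose with $\mathcal P$. This gives $\mathcal E_{L+40}(F,\mathcal K)\le e$. ∎

### B.5 Proof of Theorem 5

Take $\sigma=0$ and $\varepsilon<1$. Note that $H^s\subset C^1$. We prove the following statement.

**Claim.** *There are a product $\mathcal N$ of 15 gradient shears, a Physical Rotation $\mathcal R$, and $r>0$ such that*
$$\|\mathcal N\mathcal R^t\tilde w-F_tz\|_\infty\le\varepsilon\tag{8}$$
*for all $z\in\mathcal K$, all $t\ge1$, and all $\tilde w$ with $\|\tilde w-\mathcal N^{-1}z\|_{C^1}\le r$.*

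The claim implies the theorem. By Theorem 1, choose a network $\tilde{\mathcal N}$ of depth 75 such that $\tilde{\mathcal N}^{-1}$ is within $r$ of $\mathcal N^{-1}$ in $C^1$ on $\mathcal K$, and $\tilde{\mathcal N}$ is within $\varepsilon$ of $\mathcal N$ on a sufficiently large ball of $X$. Put $\mathcal G=\tilde{\mathcal N}\mathcal R\tilde{\mathcal N}^{-1}$, which has depth 151. Then $\mathcal G^t=\tilde{\mathcal N}\mathcal R^t\tilde{\mathcal N}^{-1}$ exactly. Since $\mathcal R$ preserves $|u|$ pointwise, its iterates stay in that ball. The error is at most $2\varepsilon$ for all $t$, and $\varepsilon$ is arbitrary.

**Step 1. Reductions.** Conjugate $\mathcal K$ and the $F_t$ by the shear $\mathcal B$ of Lemma 2. It fixes $0$, and $\mathcal B^{\pm1}$ are Lipschitz on bounded sets. So it suffices to prove the claim with 14 shears when $\Pi_{\Gamma_0}q\ne0$ on $\mathcal K$ for some mode set $\Gamma_0\not\ni0$.

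By decay and Fejér approximation, we may also assume that $F_t=0$ for $t>T$, where $T\ge1$, and that all $F_t$ take values in one space $E_S^2$. Put $\rho=1+\max_{t,z}\|F_tz\|_\infty$.

**Step 2. The clock.** Let $\mathbb S$ be the unit $L^2$ sphere of $E_{\Gamma_0}$. Set
$$H=\max_{v\in\mathbb S}\|v\|_\infty,\qquad\tau=\frac1{TH^2},\qquad h_t(U)=Ue^{it\tau|U|^2}.$$
There are $a_0\in(0,1/3)$ and $\delta\in(0,1/10)$ such that, for all $v\in\mathbb S$,
$$\|\operatorname{Re}h_t(v+a)\|_2\le1-5\delta\qquad(t\ge1,\ a\in[-a_0,a_0]).\tag{9}$$
To see this, note that for real $U$,
$$\|\operatorname{Re}h_t(U)\|_2^2=\tfrac12\|U\|_2^2+\tfrac12\operatorname{Re}\int U^2e^{2it\tau U^2}.$$
By Lemma 3 this is at most $3/4$ for $U=v+a$, large $t$ and small $a$. For each remaining $t$ we have $\|v\cos(t\tau v^2)\|_2<1$, because $v$ is continuous and nonconstant. Compactness gives (9).

For $t\le T$ we have $\langle v,\operatorname{Re}h_t(v)\rangle\ge\cos1>1/2$. After decreasing $a_0$, it follows that for every integer $n\ge1$ and every complex $U$,
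$$\langle v(n\,\cdot),\operatorname{Re}h_t(U)\rangle>\tfrac13\qquad\text{if }t\le T\text{ and }\|U-v(n\,\cdot)\|_\infty\le2a_0.\tag{10}$$

Put $\mu=a_0/H$. Apply Lemma 3 to the family $\{a+\mu v:\ a\in[-H,H],\ v\in\mathbb S\}$ with tolerance $1/(8\sqrt{|\Gamma_0|})$. This gives $\kappa$ and $\lambda_0$. Fix an integer $T'\ge\max(T,\lambda_0/\tau)$. Finally choose $0<e<\min(a_0,\delta,\kappa/3)$ so that
$$|h_t(U)-h_t(U')|\le\delta\qquad\text{if }t\le T',\ \ |U|,|U'|\le H+1,\ \ |U-U'|\le e.\tag{11}$$

**Step 3. Marking and compressing.** Let $\mathcal W$ be a small marker for $\Gamma_0$ and $C=\{\Pi_{\Gamma_0}q:z\in\mathcal K\}$. Its carrier has the form $v(n\,\cdot)$ with $v=v(z)\in\mathbb S$. Put $\Gamma=n\Gamma_0$. By Remark 1, we can fix $n$ so large that:

- $\Gamma\cap S=\emptyset$ and $(H+2)\eta<\varepsilon/4$;
- on $\mathcal W\mathcal K$, $\|\eta^{-1}\Pi_\Gamma q-v(n\,\cdot)\|_\infty<e/3$;
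- $\mathcal W^{-1}$ moves every state with $\|\Pi_\Gamma p\|_2\le(H+2)\eta$ by less than $\varepsilon/4$.

Define the clock reading and the rotation by
$$m(z)=\eta^{-1}\|\Pi_\Gamma q\|_2,\qquad\mathcal Ru=e^{i\tau|u|^2/\eta^2}u.$$
Then $\mathcal R^t(\eta U)=\eta\,h_t(U)$. In $E_\Gamma$, let
$$O_0=\{m>1-2\delta\},\qquad O_1=\{\tfrac14<m<1-2\delta\}.$$
Every state of $\mathcal W\mathcal K$ has $\Pi_\Gamma q\in O_0$. Apply Theorem 3 on this set, with $O_0$ and $\rho$, to the map $(q,p)\mapsto(\Pi_\Gamma q,0)$. We obtain $\mathcal D_0$ with
$$\|\eta^{-1}\mathcal D_0\mathcal Wz-v(n\,\cdot)\|_\infty<2e/3\qquad(z\in\mathcal K).$$

**Step 4. A ripple.** The error left by $\mathcal D_0$ is small in the maximum norm only, so it could obstruct mixing. We add a fast ripple whose gradient dominates it.

Let $\mathcal V$ be a marker for $\Gamma$ and $O_0$, with $C$ the set of values of $\Pi_\Gamma q$ on $\mathcal D_0\mathcal W\mathcal K$. Give it the fixed amplitude $\mu\eta$ and a large order $n'$. Put $N=nn'$ and
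$$w=w(z)=\mathcal V\mathcal D_0\mathcal Wz.$$
The marker adds $\mu\eta\,v'(N\,\cdot)$ to $q$, with $v'\in\mathbb S$. By (1) and (2), it changes $p$ by $O(n'^{\,1-s})=o(1)$ in the fixed space $E_\Gamma$. Hence, for large $n'$,
$$\|\eta^{-1}w-v(n\,\cdot)-\mu v'(N\,\cdot)\|_\infty<e,\tag{12}$$
and $w-\mu\eta\,v'(N\,\cdot)$ is bounded in $C^1$ uniformly in $n'$ and $z$.

For $n'$ large enough, the following hold for every $z\in\mathcal K$:

- **(a)** $m(w)>1-\delta$;
- **(b)** $m(\mathcal R^tw)>1/3$ for $1\le t\le T$;
- **(c)** $m(\mathcal R^tw)\le1-3\delta$ for $1\le t\le T'$;
- **(d)** $m(\mathcal R^t\tilde w)<1/4$ for all $t>T'$ and all $\tilde w$ with $\|\tilde w-w\|_{C^1}\le e\eta$.

Statement (a) follows from (12), and (b) from (10) and (12).

For (c), put $U=v(n\,\cdot)+\mu v'(N\,\cdot)$. As $n'\to\infty$,
$$\|\operatorname{Re}h_t(U)\|_2^2-\int\big\|\operatorname{Re}h_t\big(v+\mu v'(\theta)\big)\big\|_2^2\,d\theta\ \longrightarrow\ 0,$$
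uniformly in $v,v'\in\mathbb S$ and $t\le T'$. The integral is at most $(1-5\delta)^2$ by (9). Now (11) and (12) give (c).

For (d), divide the torus into cubes of side $2\pi/N$. On the cube with corner $x_0\in(2\pi/N)\mathbb Z^d$, consider the function $\theta\mapsto\eta^{-1}\tilde w(x_0+\theta/N)$. By (12) and the uniform $C^1$ bound, its $C^1$ distance from $v(nx_0)+\mu v'(\theta)$ is at most $2e+o(1)\le\kappa$. Lemma 3 bounds the mean of $\eta^{-1}\mathcal R^t\tilde w$ on each cube by $1/(8\sqrt{|\Gamma_0|})$, for every $t>T'$.

For $k\in\Gamma$, the function $e^{ik\cdot x}$ varies by $O(1/n')$ on a cube. Also
$$\|\mathcal R^t\tilde w\|_\infty=\|\tilde w\|_\infty\le(H+1)\eta.\tag{13}$$
Hence $m(\mathcal R^t\tilde w)\le1/8+O(1/n')$ uniformly in $t>T'$. This proves (d). Fix such an $n'$.

**Step 5. Decoding.** The input sets $\mathcal R^tw(\mathcal K)$, $1\le t\le T'$, are pairwise disjoint. Indeed, an intersection would give $\mathcal R^jw(z)=w(z')$ with $1\le j<T'$, contrary to (a) and (c). Since $w$ is injective, the rule
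$$\mathcal R^tw(z)\ \longmapsto\ \mathcal R^tw(z)+F_tz$$
defines a continuous equivariant map on their union.

This map preserves $\Pi_\Gamma q$, because $\Gamma\cap S=\emptyset$. It moves only states with $t\le T$, and these have $\Pi_\Gamma q\in O_1$ by (b) and (c). Theorem 3, with $O_1$ and $\rho$, approximates it within $\delta\eta/2$ by some $\mathcal D_1$. Define
$$\mathcal N=\mathcal W^{-1}\mathcal D_0^{-1}\mathcal V^{-1}\mathcal D_1,$$
a product of $1+6+1+6=14$ gradient shears.

**Step 6. Verification.** By (a) and (13), $\mathcal D_1$ fixes $w(z)$. Hence $\mathcal N^{-1}z=w(z)$ exactly.

Let $1\le t\le T'$ and $z'=\mathcal D_1\mathcal R^tw(z)$. Then $\|z'-F_tz\|_\infty\le(H+2)\eta$, and $m(z')<1-2\delta$ by (c). So $\mathcal V$ and $\mathcal D_0$ fix $z'$. By Step 3, $\mathcal W^{-1}$ moves $z'$ by less than $\varepsilon/4$. Thus
$$\|\mathcal N\mathcal R^tw(z)-F_tz\|_\infty<\varepsilon/2.$$
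By continuity, (8) holds for these finitely many $t$ once $r\le e\eta$ is small enough.

Let $t>T'$. By (d) and (13), each of $\mathcal D_1$, $\mathcal V$ and $\mathcal D_0$ fixes $\mathcal R^t\tilde w$. Therefore
$$\|\mathcal N\mathcal R^t\tilde w\|_\infty=\|\mathcal W^{-1}\mathcal R^t\tilde w\|_\infty<\varepsilon/2.$$
Since $F_t=0$, this is (8). The claim and the theorem follow. ∎

### B.6 Proof of Theorem 6

(a) Every layer commutes with translations. It also commutes with the reflection, because $M_k=M_{-k}$. Both properties pass to limits.

(b) The momentum equals $-\sum_kk\operatorname{Im}(q_k\bar p_k)$. It is continuous on $H^{1/2}$, and each term is invariant under $SL_2(\mathbb R)$. A pointwise area-preserving map changes $p\,dq$ by an exact form on $\mathbb R^2$. It therefore preserves the momentum of smooth states, and by density that of all $H^s$ states.

The time-$t$ heat flow multiplies the nonzero momentum of $(\cos x_1,\sin x_1)$ by $e^{-2t}$. The symmetry orbit of this state is an input set without constants, on which the heat flow cannot be approximated in $H^{1/2}$ at any depth.

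(c) The set $\bigcup_{t\ge0}\mathcal G^t\mathcal K$ is forward invariant and has finite volume. Since $\mathcal G$ preserves volume, this set is invariant up to a null set. By Poincaré recurrence, almost every point of $\mathcal K$ returns to $\mathcal K$ infinitely often. ∎
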